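# On the Balance Coefficients of Decentralized Minimax Optimization with Compressed Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed decentralized minimax algorithms communicate both variables and gradient trackers, and they damp each exchange by a balance coefficient. The recent CE-DSGDAR algorithm gives the variable the smaller coefficient. We ask which of the two should be smaller, and we answer this question for the dual player with exact gradients. Let $\kappa$ be the condition number and $\delta$ the contraction constant of the compressor. On two workers, the best worst-case number of iterations per digit of dual accuracy is $\Theta(\kappa+\kappa^{7/8}/\delta)$ with equal coefficients, $\Theta(\kappa+\kappa^{5/6}/\delta)$ with the existing order, and $\Theta(\kappa+\kappa^{4/5}/\delta)$ with the reverse order. All three beat the tight $\Theta(\kappa/\delta)$ complexity of EF21. In particular, the rate of full-precision gradient ascent can be kept under every contractive compressor if and only if $\delta\gtrsim\kappa^{-1/5}$. The upper bounds extend to every network with spectral gap $\rho$. For nonconvex-strongly-concave problems, they give the complexity $O((\kappa^2+\kappa^{9/5}/(\delta\rho))\epsilon^{-2})$ after a warm-up that is logarithmic in $1/\epsilon$.

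## 1. Introduction

Many learning tasks on distributed data, such as AUC maximization and robust classification, lead to the problem

$$\min_{x}\max_{y} f(x,y)=\frac1K\sum_{k=1}^K f^{(k)}(x,y),\tag{1}$$

where worker $k$ holds $f^{(k)}$ and talks only to its neighbors. Each $f^{(k)}$ is strongly concave in $y$ and may be nonconvex in $x$.

To reduce the communication cost of solving Eq. (1), Zhang et al. (2026) proposed CE-DSGDAR, which applies error feedback to the variables and to their gradient trackers. Its central design concerns the weights given to the neighbors' compressed messages. The weight $a$ for a variable is proportional to the learning rate, while the weight $b$ for its tracker is not, so that $a\le b$. However, without compression errors, the recursion for the variable is symmetric in $a$ and $b$ after the first step. Any preference must therefore come from compression. This raises a question: *which balance coefficient should be the smaller one, and how much does the choice matter?*

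There are two difficulties.

1) **Challenges in Upper Bounds.** Existing analyses for arbitrary contractive compressors use learning rates of order $\delta/L$ or smaller. The separation between the designs appears far above this scale, where a worker can converge locally before its messages have been delivered.

2) **Challenges in Lower Bounds.** We must rule out all larger learning rates and all coefficients. The counterexamples must use the prescribed initialization and one compression operator shared by all workers and messages.

Our contributions are as follows.

- We identify three stability conditions on the balance coefficients. We prove that they are sufficient and, for large learning rates on two workers, necessary up to constants.
- We deduce the tight exponents $7/8$, $5/6$ and $4/5$. Unequal coefficients help, and the best design gives the smaller one to the dual *tracker*.
- We carry the improvement over to Eq. (1). When $\delta\rho\ge\kappa^{-1/5}$, both learning rates are of the same order as in the standard analysis of centralized gradient descent ascent.

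## 2. Related Works

### 2.1. Minimax Optimization Algorithms

Lin et al. (2020) proved the $O(\kappa^2\epsilon^{-2})$ complexity of two-timescale gradient descent ascent. Full-precision decentralized methods were developed in (Xian et al., 2021; Chen et al., 2024). For compressed communication, Zhang et al. (2026) obtained the stochastic complexity $O(\kappa^4/(K\delta^3\rho^4\epsilon^3))$. With their stated learning rates, their bound needs order $\kappa^3/(\delta^3\rho^4\epsilon^2)$ iterations even without noise.

### 2.2. Communication-Efficient Optimization Algorithms

Compressed gossip (Koloskova et al., 2019) was combined with gradient tracking in (Liao et al., 2022; Zhao et al., 2022; Islamov et al., 2024), using one coefficient for both exchanges. The last work obtains $O(\kappa/(\delta\rho^3))$ iterations per digit under the Polyak–Łojasiewicz condition. Alghunaim & Yuan (2026) improve the network dependence, with a learning rate that still shrinks with $\delta$. For EF21, Berg Thomsen et al. (2026) show that the optimal learning rate is of order $\delta/L$, which gives $\Theta(\kappa/\delta)$.

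Our closest predecessor is COLD (Zhang et al., 2021). It attains the additive complexity $O(\kappa+1/(\delta^2\rho))$ for *unbiased* contractive compressors, but its guarantee for biased ones requires $\delta$ close to one. Without compression, weak communication is known to be harmless on ill-conditioned problems (Mishchenko et al., 2022; Tian et al., 2026). With a server, momentum and repeated compression give $\tilde O(\sqrt\kappa/\delta)$ (He et al., 2023). The algorithm studied here uses neither device.

## 3. Decentralized Minimax Algorithm with Compressed Communication

### 3.1. Problem Setup

**Assumption 3.1.** For some $\delta\in(0,1]$ and all $x$, the compression operator satisfies

$$\|x-\mathcal C(x)\|^2\le(1-\delta)\|x\|^2.\tag{2}$$

**Assumption 3.2.** The mixing matrix $W$ is symmetric and doubly stochastic. Its second largest eigenvalue modulus is $1-\rho<1$.

Capital letters denote arrays with one vector per worker. The operator $\mathcal C$ acts on each vector separately, and $\mathsf L=I-W$ acts across workers.

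### 3.2. Algorithm

A *stream* with input $I_t$ and balance coefficient $\alpha\in(0,1)$ is the recursion

$$\tilde R_{t+1}=R_t+I_t,\qquad \hat R_{t+1}=\hat R_t+\mathcal C(\tilde R_{t+1}-\hat R_t),\qquad R_{t+1}=\tilde R_{t+1}-\alpha\mathsf L\hat R_{t+1}.\tag{3}$$

Let $G_t$ and $H_t$ collect $\nabla_xf^{(k)}$ and $\nabla_yf^{(k)}$ at $(x_t^{(k)},y_t^{(k)})$. We use exact gradients throughout, so the STORM estimators of CE-DSGDAR equal $G_t$ and $H_t$.

**Algorithm 1** (CE-DSGDAR with exact gradients). Set $X_0=\hat X_0=x_0$ and $Y_0=\hat Y_0=y_0$ on every worker. Set $U_0=G_0$, $V_0=H_0$ and $\hat U_0=\hat V_0=0$. In each iteration, advance four streams in the following order.

| Stream | Input | Balance coefficient |
|---|---|---|
| $X$ | $-\eta_xU_t$ | $a_x$ |
| $Y$ | $\eta_yV_t$ | $a$ |
| $U$ | $G_{t+1}-G_t$ | $b_x$ |
| $V$ | $H_{t+1}-H_t$ | $b$ |

In the notation of Zhang et al. (2026), $\eta_y=\gamma_y\eta$, $a=\alpha_y\eta$ and $b=\alpha_v$.

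## 4. Convergence Analysis

### 4.1. Assumption

**Assumption 4.1.** Each of $\nabla_xf^{(k)}$ and $\nabla_yf^{(k)}$ is $L$-Lipschitz in $(x,y)$.

**Assumption 4.2.** Each $f^{(k)}(x,\cdot)$ is $\mu$-strongly concave.

Let $\kappa=L/\mu$, $y^*(x)=\arg\max_yf(x,y)$ and $F(x)=f(x,y^*(x))$. Then $F$ is $2\kappa L$-smooth, with $\nabla F(x)=\nabla_xf(x,y^*(x))$ (Lin et al., 2020). Arrays carry the norm $\|X\|^2=\frac1K\sum_k\|x^{(k)}\|^2$, and $\bar x$ denotes their mean. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide only absolute constants. We write

$$\theta=\eta_yL,\qquad \nu=\eta_y\mu,\qquad \sigma=a+b,\qquad m=ab/\sigma.\tag{4}$$

**Definition 4.3.** Fix $\mu,L,\delta,W$. The parameters $(\eta_y,a,b)$ have *dual rate* $r\in(0,1)$ if Algorithm 1 with $\eta_x=0$ satisfies
$$\limsup_{t\to\infty}\|Y_t-y^*(x_0)\|^{1/t}\le1-r$$
in every dimension, for all initial points, losses and compressors allowed by the assumptions.

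Full-precision gradient ascent has best rate $\Theta(1/\kappa)$.

### 4.2. Convergence Rate

**Theorem 4.4 (Sufficient conditions).** *There is an absolute constant $c_0>0$ such that the parameters have dual rate $r\gtrsim\nu$ whenever*

$$\rho\sigma\le\theta=\rho\sqrt{\kappa ab}\le\tfrac14,\tag{5}$$

$$\sigma\le c_0\delta,\qquad \theta^3m\le c_0\rho^2\delta^4,\qquad \theta b^2/\sigma\le c_0\delta^2.\tag{6}$$

**Theorem 4.5 (Necessary conditions).** *Let $K=2$, $W=\frac12\mathbf 1\mathbf 1^\top$, $\kappa\ge4$ and $\delta\le\frac12$. Suppose that the parameters have dual rate $r$, and put $\vartheta=\kappa r/8$. Then*
$$8\vartheta\le\theta<2,\qquad 16\vartheta^2\le\kappa ab,\qquad \sigma\le4\delta.$$
*Moreover, there is an absolute constant $C_0$ such that $\vartheta\ge C_0\delta$ implies*
$$\vartheta^3m\lesssim\delta^4,\qquad \vartheta b^2/\sigma\lesssim\delta^2.$$

Only the last condition distinguishes $a$ from $b$. It decides our question.

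**Theorem 4.6 (Three exponents).** *Let $p=8$ for the family $a=b$, $p=6$ for the family $a\le b$, and $p=5$ for unrestricted coefficients. Define*
$$\mathcal T_p=\kappa+\frac{\kappa^{1-1/p}}{\delta\rho}.$$
*On every network, each family contains parameters with dual rate $r\gtrsim1/\mathcal T_p$. In the setting of Theorem 4.5, every dual rate in that family satisfies $r\lesssim1/\mathcal T_p$.*

The parameters are explicit. Replacing $L$ by $256L$ if necessary, assume that $\tau=\kappa^{1/p}\ge2$. Set $g=\frac{c_0}2\min\{\delta,1/(\rho\tau)\}$ and $\theta=\rho g\tau$, and use the following table.

| Family | $a$ | $b$ | $\mathcal T_p$ |
|---|---|---|---|
| $a=b$ | $g\tau^{-3}$ | $g\tau^{-3}$ | $\kappa+\kappa^{7/8}/(\delta\rho)$ |
| $a\le b$ | $g\tau^{-3}$ | $g\tau^{-1}$ | $\kappa+\kappa^{5/6}/(\delta\rho)$ |
| unrestricted | $g$ | $g\tau^{-3}$ | $\kappa+\kappa^{4/5}/(\delta\rho)$ |

**Theorem 4.7 (Minimax complexity).** *Assume Eqs. (5)–(6) and set $a_x=b_x=c_0\delta$. Let $\Delta=F(x_0)-\inf F<\infty$ and $\Gamma=\|G_0\|+\|H_0\|$. Use $\eta_x=0$ for $T_0\asymp\nu^{-1}\log((2+\Gamma/\epsilon)/\nu)$ iterations and $\eta_x\asymp\nu/(\kappa L)$ afterwards, with suitable absolute constants. Then, for some $T\le T_0+1+O(\kappa L\Delta/(\nu\epsilon^2))$,*
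$$\frac1{T-T_0}\sum_{t=T_0}^{T-1}\Big(\|\nabla F(\bar x_t)\|^2+L^2\|X_t-\bar x_t\|^2+L^2\|Y_t-y^*(\bar x_t)\|^2\Big)\le\epsilon^2.$$
*With the last row of the table, $1/\nu\asymp\mathcal T_5$, so the leading term of $T$ is*
$$O\!\left(\Big(\kappa^2+\frac{\kappa^{9/5}}{\delta\rho}\Big)\frac{L\Delta}{\epsilon^2}\right).$$

*Remark* 4.8. For any fixed network and any contractive compressor, including Top-K, the dual learning rate can be $\Theta(1/L)$ once $\kappa\ge(\delta\rho)^{-5}$. No similarity between workers is assumed. Taking losses that do not depend on $x$, Theorems 4.4–4.6 also cover strongly convex minimization. To our knowledge, no earlier result keeps the full-precision rate for arbitrarily aggressive biased compression in this setting.

### 4.3. Proof Sketch

For the upper bounds, we rewrite the variable's compression error as a perturbation of the point where the gradient is evaluated. One potential function then controls the distance to the solution, and a second controls gradient increments. The three conditions in Eq. (6) make the resulting feedback loops contractive. Small-gain arguments for gradient tracking go back to Nedić et al. (2017), and cross terms like the one in our potential are standard in primal-dual dynamics (Qu & Li, 2019).

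For the lower bounds, a small tracker error drives a slow resonance of the mean iterate. This motion can regenerate the tracker error in two ways: through the variable's compression error, or through a nonquadratic loss. The second way breaks the symmetry between $a$ and $b$. We borrow the idea of interpolating a cycle on roots of unity from Goujaud et al. (2023).

## 5. Conclusions

We determined the best dual rate of CE-DSGDAR for each order of its balance coefficients. The tracker should receive the smaller coefficient, and on two workers compression then costs only a constant factor exactly when $\delta\gtrsim\kappa^{-1/5}$. Tightness here concerns the dual rate, in $\kappa$ and $\delta$, over all compressors satisfying Eq. (2). We do not claim tightness in $\rho$, for Top-K specifically, or for Theorem 4.7. Stochastic gradients are not treated.

## A. Terminology

Eqs. (5)–(6) are assumed in Appendices A and B. The constants $c_0,c_1,c_2$ are chosen small at the end. Generic constants $c,C$ and hidden constants do not depend on them.

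We drop the time index and write $R^+=R_{t+1}$ and $\dot R=R^+-R$. The projection $\Pi$ subtracts the mean over workers, and an array with $\Pi R=0$ is a *consensus* array. We write $\|R\|_{\mathsf A}^2=\langle R,\mathsf AR\rangle$ and use $\dagger$ for the pseudoinverse.

**Streams.** For a stream with $\alpha\le c_0\delta$, put $\tilde R_0=R_0$, $E=\tilde R-\hat R$ and $\mathsf A_\alpha=\alpha\mathsf L(I-\alpha\mathsf L)^{-1}$. Then
$$\alpha\rho\Pi\preceq\alpha\mathsf L\preceq\mathsf A_\alpha\preceq2\alpha\mathsf L\preceq4\alpha\Pi.$$
Since $\mathsf L\hat R_0=0$, we have $R-E=(I-\alpha\mathsf L)\hat R$ for all $t\ge0$. Hence

$$\tilde R=R+\mathsf A_\alpha(R-E),\qquad \dot R=I_t-\mathsf A_\alpha(R^+-E^+).\tag{7}$$

Let $\mathsf A=\mathsf A_a$, $\mathsf B=\mathsf A_b$, $\mathsf S=\mathsf A+\mathsf B$, $\mathsf M=\mathsf{AB}$ and $\|\cdot\|_*=\|\cdot\|_{\mathsf M^\dagger}$. These operators commute. Eq. (5) gives $\theta\nu=\rho^2ab$ and $\nu\le m\rho$, so

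$$\theta\nu\Pi\preceq\mathsf M\preceq4\sigma^2\Pi,\qquad \nu\mathsf S\preceq\mathsf M\preceq4m\mathsf S,\qquad \nu\Pi\preceq\mathsf S\preceq4\sigma\Pi.\tag{8}$$

**Weighted sums.** Fix $T$ and positive weights with $\omega_t\le\omega_{t+1}\le(1+c_1\nu)\omega_t$. Write $[S]=\sum_{t=0}^{T-1}\omega_tS_t$. For $S\ge0$, shifting the summation index gives

$$[S-S^+]\le\omega_0S_0+c_1\nu\min\{[S],[S^+]\},\qquad [S]\le\omega_0S_0+2[S^+].\tag{9}$$

The symbol $\iota$ denotes an initial term $\omega_0\nu^{-C}\Gamma^2/L^2$, where $C$ may increase from line to line. It absorbs fixed powers of $a,b,m,\theta,\delta,\rho$ and $1/\kappa$, since these all lie in $[\nu,1]$.

**Dual system.** The function $\phi_t(Y)=-\frac{\eta_y}K\sum_kf^{(k)}(x_t^{(k)},y^{(k)})$ is $\nu$-strongly convex and $\theta$-smooth. With $d=\kappa\|\dot X\|$, we have $\|\nabla\phi_{t+1}-\nabla\phi_t\|\le\nu d$ everywhere. Put
$$P=\nabla\phi_t(Y_t)=-\eta_yH,\qquad Q=-\eta_yV,\qquad E=\tilde Y-\hat Y,\qquad E'=-\eta_y(\tilde V-\hat V).$$
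Define $\Xi$ by $\Xi_0=0$ and $\dot\Xi=\mathsf A(E^+-\Xi^+)$, and let $Z=Y-\Xi$. Eq. (7) gives $\dot Z=-Q-\mathsf AZ^+$.

Next set $\Lambda_0=0$, $\Lambda^+=P-Q+\mathsf BZ^+$ and $N=\mathsf A^\dagger E'$. Eq. (7) for the tracker gives $\dot\Lambda=\mathsf B(Q-E'+\dot Z)$. This also holds at $t=0$, where $Q_0=P_0=E_0'$. Therefore

$$\dot Z+\mathsf SZ^++P=\Lambda^+,\qquad \dot\Lambda=-\mathsf M(Z^++N).\tag{10}$$

Let $Y^\circ$ minimize $\phi_t$ over consensus arrays, and let $\Lambda^\circ=\nabla\phi_t(Y^\circ)$. The arrays $\Xi,N,\Lambda,\Lambda^\circ$ have mean zero. Define
$$y=Y-Y^\circ,\quad z=Z-Y^\circ,\quad p=P-\Lambda^\circ,\quad w=\Lambda-\Lambda^\circ,\quad \check z=z+\dot Z,\quad \check w=w+\dot\Lambda,$$
and
$$e^2=\|E^+\|^2+\|\Xi^+\|^2,\qquad e'^2=\|E_t'\|^2+\|E_{t+1}'\|^2,$$
$$D=\langle p,y\rangle+\|Z^+\|_{\mathsf S}^2,\qquad \mathcal D=D+\nu\|\check w\|_*^2+\|\dot Y\|^2/m.$$
Strong convexity and cocoercivity give $\nu\|y\|^2\le D$ and $\|p\|^2\le\theta D$. Also, $\|\dot\Xi\|\lesssim ae$ and $\|\Xi\|\lesssim e$.

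At $t=0$ we have $\|y\|\le\kappa\Gamma/L$ and $\|\dot Z\|\le\|P\|\le\Gamma/L$. So the initial values of the potentials below contribute only $\iota$.

## B. Upper Bounds

### B.1. Useful Lemmas

**Lemma B.1.** *Let $\nu/\rho\le\alpha\le c_0\delta$. If $R$ and $J$ have mean zero and $\dot R=\mathsf A_\alpha(J-R^+)$, then*
$$[\|R^+\|^2]\lesssim[\|J\|^2]+\omega_0\|R_0\|^2/\nu.$$

*Proof.* For $S=\|R\|^2_{\mathsf A_\alpha^\dagger}$, we have $\nu S\le\|R\|^2$ and $S^+-S\le2\langle R^+,J-R^+\rangle\le\|J\|^2-\|R^+\|^2$. Apply Eq. (9). ∎

The next lemma is a version, with inputs, of the gap-free gossip estimate of Zhang et al. (2021).

**Lemma B.2.** *A stream with $\nu/\rho\le\alpha\le c_0\delta$ and error $E$ satisfies*
$$\delta^2[\|E\|^2+\|E^+\|^2]\lesssim[\|\dot R\|^2]+\omega_0\|E_0\|^2,$$
$$[\|\dot R\|^2+\|\mathsf A_\alpha R^+\|^2]\lesssim[\|I_t\|^2]+\omega_0(\|E_0\|^2+\|\Pi R_0\|^2).$$

*Proof.* The compressor's input is $E+\tilde R^+-\tilde R$, and $\|\mathsf A_\alpha\|\le\delta/16$. Eqs. (2) and (7) give
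$$\|E^+\|\le(1-\tfrac\delta2)\|E\|+\tfrac{17}{16}\|\dot R\|+\tfrac\delta{16}(\|E\|+\|E^+\|).$$
Thus $\|E^+\|\le(1-\frac\delta4)\|E\|+2\|\dot R\|$. By convexity, $\|E^+\|^2\le(1-\frac\delta4)\|E\|^2+\frac{16}\delta\|\dot R\|^2$. Eq. (9) and $\nu\le\delta$ prove the first claim.

For $S=\|R\|_{\mathsf A_\alpha}^2$, we have $\nu S\le\|\mathsf A_\alpha R\|^2$. Eq. (7) gives
$$S^+-S\le2\langle\mathsf A_\alpha R^+,\dot R\rangle=\|I_t+\mathsf A_\alpha E^+\|^2-\|\dot R\|^2-\|\mathsf A_\alpha R^+\|^2.$$
Sum using Eq. (9), and absorb $\|\mathsf A_\alpha E^+\|^2\le16c_0^2\delta^2\|E^+\|^2$ with the first claim. ∎

**Lemma B.3.** *For arrays $Y_1,Y_2$, put $u=Y_2-Y_1$ and $v=\nabla\phi_{t+1}(Y_2)-\nabla\phi_t(Y_1)$. Then*
$$\langle u,v\rangle\ge\frac{\|v\|^2}{4\theta}+\frac\nu4\|u\|^2-2\nu d^2.$$
*In particular, $\|\dot Y^\circ\|^2+\|\dot\Lambda^\circ\|_*^2\le8d^2$.*

*Proof.* Write $v=v_0+v_1$, with $v_0=\nabla\phi_t(Y_2)-\nabla\phi_t(Y_1)$ and $\|v_1\|\le\nu d$. Combine
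$$\langle u,v_0\rangle\ge\frac{\|v_0\|^2}{2\theta}+\frac\nu2\|u\|^2,\qquad \|v_0\|^2\ge\frac{\|v\|^2}2-\nu^2d^2,\qquad \langle u,v_1\rangle\ge-\frac\nu4\|u\|^2-\nu d^2.$$
The last claim follows from $\langle\dot Y^\circ,\dot\Lambda^\circ\rangle=0$ and Eq. (8). ∎

**Lemma B.4.** *We have*
$$[\mathcal D]\lesssim\frac b{a\nu}[e'^2]+\Big(\theta+\frac{\sigma^2}m\Big)[e^2]+\frac{[d^2]}\nu+\iota.$$

*Proof.* Let $\mathcal N=\|N\|_{\mathsf M}^2/\nu+(\theta+\sigma^2/m)e^2$. Since $\|N\|_{\mathsf M}^2\le(2b/a)e'^2$, it suffices to show $[\mathcal D]\lesssim[\mathcal N+d^2/\nu]+\iota$. Eq. (8) gives

$$\nu\big(\|z\|^2+\|\Pi Z^++N\|^2+\|\mathsf SZ^++p\|_*^2\big)+\frac{\|Z^++N\|_{\mathsf M}^2}m\lesssim D+\mathcal N.\tag{11}$$

Define
$$\Phi_1=\|z\|^2+\|w\|_*^2,\qquad \Phi_2=-\nu\langle w,\mathsf M^\dagger z\rangle,$$
$$\Phi_3=\frac1m\Big(\phi_t(Y)-\phi_t(Y^\circ)-\langle\Lambda,Y\rangle+\tfrac12\|Y\|_{\mathsf S}^2\Big).$$
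Let $\check\Phi_i$ be the value after $Y,Z,\Lambda$ advance one step while $\phi_t,Y^\circ,\Lambda^\circ$ stay fixed.

*Step 1: decrease for a fixed loss.* Eq. (10) gives $\dot Z=\check w-\mathsf SZ^+-p$. Using $\check z=y-\Xi+\dot Z$, we obtain
$$\begin{aligned}\check\Phi_1-\Phi_1&\le2\langle\check z,\dot Z\rangle-\|\dot Z\|^2+2\langle\check w,\mathsf M^\dagger\dot\Lambda\rangle\\&=-2D+2\langle p,\Xi-\dot Z\rangle-\|\dot Z\|^2-2\langle\check w,N\rangle\\&\le-D+C\mathcal N+2\sqrt{\nu\mathcal N}\,\|\check w\|_*,\end{aligned}$$
where the last step uses $\|p\|^2\le\theta D$ and $\theta\le\frac14$. By Eq. (11),
$$\begin{aligned}\check\Phi_2-\Phi_2&=-\nu\|\check w\|_*^2+\nu\langle\check w,\mathsf M^\dagger(\mathsf SZ^++p)\rangle+\nu\langle\Pi Z^++N,z\rangle\\&\le-\tfrac\nu2\|\check w\|_*^2+C(D+\mathcal N).\end{aligned}$$
Smoothness and the identity $P-\Lambda^++\mathsf SY^+=-\dot Y+\dot\Xi+\mathsf S\Xi^+$ give
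$$\begin{aligned}m(\check\Phi_3-\Phi_3)&\le-(1-\tfrac\theta2)\|\dot Y\|^2+\langle\dot\Xi+\mathsf S\Xi^+,\dot Y\rangle+\langle Z^++N,\mathsf MY\rangle\\&\le-\tfrac12\|\dot Y\|^2+Cm(D+\mathcal N).\end{aligned}$$
The last step uses $\sigma\le c_0$ and $\|\dot\Xi+\mathsf S\Xi^+\|\lesssim\sigma e$. It also uses $\|Y\|_{\mathsf M}^2\lesssim mD+\sigma^2(e^2+\|\dot Y\|^2)$, which follows from $Y=Z^++\Xi^+-\dot Y$.

Set $\Phi=\Phi_1+\varepsilon_0(\Phi_2+\Phi_3)$ with a small absolute $\varepsilon_0\le\frac15$. Young's inequality yields
$$\check\Phi-\Phi\le-c\mathcal D+C\mathcal N.$$

*Step 2: size of $\Phi$.* Eq. (8) gives $|\Phi_2|\le\Phi_1/2$ and $|\langle w,Y\rangle|\le2m\|w\|_*^2+\frac12\|Y\|_{\mathsf S}^2$. The quantity $m\Phi_3+\langle w,Y\rangle-\frac12\|Y\|_{\mathsf S}^2$ is a Bregman divergence of $\phi_t$, and it lies in $[0,D]$. Hence
$$-2\Phi_1\le\Phi_3\le2\Phi_1+(D+\|Y\|_{\mathsf S}^2)/m.$$
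Moreover, $\|w\|_*\le\|\check w\|_*+\|Z^++N\|_{\mathsf M}$ and $\|Y\|_{\mathsf S}^2\lesssim D+\sigma(e^2+\|\dot Y\|^2)$. With Eq. (11) and $\nu\le m$, these show that
$$0\le\nu\Phi\lesssim\mathcal D+\mathcal N.$$

*Step 3: change of the loss.* By Lemma B.3, moving $(Y^\circ,\Lambda^\circ)$ changes the quadratic form $\Phi_1+\varepsilon_0\Phi_2$ by $O(d\check\Phi_1^{1/2}+d^2)$. Since $\phi_t(Y_t^\circ)\le\phi_t(Y_{t+1}^\circ)$ and $\phi_{t+1}-\phi_t$ is $\nu d$-Lipschitz,
$$\Phi_3^+-\check\Phi_3\le\frac\nu m\,d\,\|Y^+-Y_{t+1}^\circ\|\le d(\|y\|+\|\dot Y\|+3d).$$
Finally, $\nu(\check\Phi_1+\|y\|^2+\|\dot Y\|^2)\lesssim\mathcal D+\mathcal N$, because $\check z=y+\dot Y-\Xi^+$. Young's inequality and Step 1 now give
$$c\mathcal D\le\Phi-\Phi^++C(\mathcal N+d^2/\nu).$$
Sum using Eq. (9), and absorb $c_1\nu[\Phi]$ with Step 2. ∎

**Lemma B.5.** *We have*
$$[\|\dot P\|^2]\lesssim\theta^2a^2[e^2]+\frac{\theta b^2}\sigma[e'^2]+\theta\nu[d^2+m\mathcal D]+\iota.$$

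*Proof.* Put $u=\dot Z^+-\dot Z$. Taking the difference of Eq. (10) at consecutive times gives
$$u+\mathsf S\dot Z^++\mathsf MZ_{t+2}+\dot P=-\mathsf BE'_{t+1}.$$
Let $\Psi=\|\dot Z\|^2+\|Z^+\|_{\mathsf M}^2$, and take the inner product with $2\dot Z^+$. Since $\mathsf B^2\mathsf S^\dagger\preceq(8b^2/\sigma)\Pi$,
$$\Psi^+-\Psi+\|u\|^2+2\langle\dot P,\dot Z^+\rangle\le\frac{4b^2}\sigma e'^2.$$
Now $\dot Z^+=\dot Y-\dot\Xi+u$. Lemma B.3 and $\theta\le\frac14$ imply
$$\begin{aligned}\|u\|^2+2\langle\dot P,\dot Z^+\rangle&\ge\Big(\frac1{2\theta}-1\Big)\|\dot P\|^2-2\|\dot P\|\|\dot\Xi\|-4\nu d^2\\&\ge\frac{\|\dot P\|^2}{8\theta}-C\theta a^2e^2-4\nu d^2.\end{aligned}$$
Apply Eq. (9), using $\Psi\lesssim m\mathcal D+a^2e^2$ and $\nu\le\theta$. ∎

### B.2. Proof of Theorem 4.4

Lemmas B.1 and B.2 give $\delta^2[e^2]\lesssim m[\mathcal D]$ and $\delta^2[e'^2]\lesssim[\|\dot P\|^2]+\iota$. Insert Lemma B.5, and absorb its $e'$ term using $\theta b^2/\sigma\le c_0\delta^2$:
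$$\delta^2[e'^2]\lesssim\Big(\frac{\theta^2a^2m}{\delta^2}+\theta\nu m\Big)[\mathcal D]+\theta\nu[d^2]+\iota.$$
Substituting into Lemma B.4 and using $\theta\nu=\rho^2ab$, we obtain
$$[\mathcal D]\lesssim\Big(\frac{\theta^3m}{\rho^2\delta^4}+\frac{\theta b^2}{\sigma\delta^2}+\frac{\theta m+\sigma^2}{\delta^2}\Big)[\mathcal D]+\Big(\frac{\theta b}{a\delta^2}+\frac1\nu\Big)[d^2]+\iota.$$
By Eq. (6), $\theta m=(\theta^3m)^{1/3}m^{2/3}\le c_0\delta^2$, so the first bracket is at most $4c_0$. Also, $\theta b/(a\delta^2)\le c_0/m\le1/\nu$. For small $c_0$, we conclude that

$$\nu[\|y\|^2]+[\|\dot Y\|^2]/m\le[\mathcal D]\lesssim[d^2]/\nu+\iota.\tag{12}$$

When $\eta_x=0$, we have $d=0$ and $Y^\circ=y^*(x_0)$. The weights $\omega_t=(1+c_1\nu)^t$ give
$$\|Y_t-y^*(x_0)\|^2\le\nu^{-C}(1+c_1\nu)^{-t}\,\Gamma^2/L^2.\qquad∎$$

### B.3. Proof of Theorem 4.7

Take $\eta_x=c_2\nu/(\kappa L)$ after the warm-up, and $\omega_t=(1+c_1\nu)^{\min\{t-T_0,0\}}$. Define
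$$\mathcal U=\sum_{t=T_0}^{T-1}\|U_t\|^2,\qquad \mathcal E=c_2^2\,\mathcal U/L^2+\iota.$$
Apply Lemma B.2 to $X$, and then apply Eq. (12). Since $m\nu\le\delta^2$,

$$[d^2]/\nu^2+\kappa^2[\|\Pi X\|^2]+[\|y\|^2]+[\|\dot Y\|^2]/\delta^2\lesssim\mathcal E.\tag{13}$$

Since $\|\dot G\|\le L(d+\|\dot Y\|)$, Lemma B.2 shows that the error $E_u$ of the stream $U$ satisfies $[\|E_u^+\|^2]\lesssim L^2\mathcal E$.

Let $G^\circ$ collect the primal gradients at $(X,Y^\circ)$, and put $R=\Pi(U-G+G^\circ)$. Eq. (7) gives $\dot R=\mathsf A_{b_x}(J-R^+)$ with
$$J=\mathsf A_{b_x}^\dagger\dot G^\circ+\Pi(E_u-G+G^\circ)^+.$$
By Lemma B.3, $\|J\|\lesssim L(d/\nu+\|y\|+\|\dot Y\|)+\|E_u^+\|$. Lemma B.1 and $\|\Pi U\|\le\|R\|+L\|y\|$ therefore give $[\|\Pi U\|^2]\lesssim L^2\mathcal E$.

Strong concavity gives $\|Y^\circ-y^*(\bar x)\|\le\kappa\|\Pi X\|$. The means of $U$ and $G$ agree, so Eq. (13) implies
$$[\|\bar u-\nabla F(\bar x)\|^2]+L^2[\|\Pi X\|^2+\|Y-y^*(\bar x)\|^2]\lesssim L^2\mathcal E.$$
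For $t\ge T_0$, we have $\bar x^+=\bar x-\eta_x\bar u$, and smoothness yields
$$F(\bar x^+)\le F(\bar x)-\frac{\eta_x}2\|\nabla F(\bar x)\|^2-\frac{\eta_x}4\|\bar u\|^2+\frac{\eta_x}2\|\bar u-\nabla F(\bar x)\|^2.$$
Sum this inequality, using $\bar x_{T_0}=x_0$ and $\|U\|^2=\|\bar u\|^2+\|\Pi U\|^2$:
$$\sum_{t=T_0}^{T-1}\|\nabla F(\bar x_t)\|^2+\frac{\mathcal U}2\le\frac{2\Delta}{\eta_x}+Cc_2^2\,\mathcal U+L^2\iota.$$
For small $c_2$, the term $Cc_2^2\,\mathcal U$ is absorbed. The whole sum in the theorem is then $O(\Delta/\eta_x+L^2\iota)$. The choice of $T_0$ makes the second contribution at most $\epsilon^2/2$. Dividing by $T-T_0$ completes the proof. ∎

## C. Lower Bounds

### C.1. Useful Lemma

We work in the setting of Theorem 4.5, where $\mathsf L=\Pi$. Label the workers $\pm$ and take $f^\pm(x,y)=-\phi^\pm(y)/\eta_y$. An *orbit* is a solution of
$$\tilde Y^+=Y-Q,\quad Y=\tilde Y-a\Pi(\tilde Y-E),\quad \tilde Q^+=Q+\dot P,\quad Q=\tilde Q-b\Pi(\tilde Q-E'),$$
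where $P$ collects the gradients of $\phi^\pm$ at $Y$, and $Q$ has the same mean as $P$.

At each worker and time, the *variable slack* is
$$(1-\delta)|E+\tilde Y^+-\tilde Y|^2-|E^+|^2.$$
The *tracker slack* is defined in the same way from $(\tilde Q,E')$. An orbit is *admissible* if all its slacks are nonnegative. Slacks add when orbits are placed on orthogonal coordinates.

**Lemma C.1.** *Let $\theta<2$, and let $\phi^\pm$ be $\nu$-strongly convex and $\theta/2$-smooth. Every admissible orbit is reproduced for $t\ge2$ by Algorithm 1, on an instance with one additional coordinate and a single operator satisfying Eq. (2).*

*Proof.* The map $\frac12(\nabla\phi^++\nabla\phi^-)$ is a contraction, so the mean gradient step is surjective. Choose $y_0$ so that $\bar y_1$ matches the orbit. Since $a,b>0$, we can choose $E_1$ and then $E_1'$ so that $\Pi Y_1$ and $\Pi Q_1$ also match. The mean of $Q_1$ matches automatically. Use the orbit's errors for $t\ge2$. Then Eq. (2) can fail only in iterations $0$ and $1$.

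Add a coordinate $u$ with losses $\frac h2u^2+(\beta_1\pm\beta_2)u$, where $h\in(\nu,\theta)$. Start it at zero and transmit it without error. In this coordinate, every compressor input has the form $\beta_1\pi_1(h)\pm\beta_2\pi_2(h)$.

By induction, in iteration $t$ both polynomials have degree exactly $t$ for $Y$ and exactly $t+1$ for $V$. When two inputs from different streams have equal degree, the ratios of their leading coefficients are $\eta_y$ for $\pi_1$ and $\eta_y(1-b)$ for $\pi_2$. These ratios cannot both have modulus one. Thus all inputs are distinct nonzero polynomials in $(h,\beta_1,\beta_2)$.

There are countably many inputs, so at a generic point their values are distinct and nonzero. Scale $(\beta_1,\beta_2)$ until Eq. (2) also holds in iterations $0$ and $1$. Define $\mathcal C$ to subtract the prescribed error on these inputs and to be the identity elsewhere. The primal streams only compress zero. ∎

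**Modes.** Identify $\mathbb C$ with $\mathbb R^2$. Consider a coordinate whose signals are proportional to $\zeta^t$, and put $s=\zeta-1$. In the rest of this appendix, $y,\tilde y,p,q,\tilde q,e,e'$ denote the amplitudes of $Y,\tilde Y,P,Q,\tilde Q,E,E'$.

In a *common* coordinate, both workers have the same amplitudes. The orbit equations reduce to $\tilde y=y$ and $\tilde q=q=p=-sy$, with arbitrary errors. When $|\zeta|=1$, we choose $(e,e')=\frac{1-\delta}\delta(sy,sp)$. The two slacks are then

$$\frac{1-\delta}\delta|sy|^2\qquad\text{and}\qquad\frac{1-\delta}\delta|sp|^2.\tag{14}$$

In an *opposite* coordinate, the workers' amplitudes have opposite signs. The equations are

$$\zeta\tilde y=y-q,\quad y=(1-a)\tilde y+ae,\quad \zeta\tilde q=q+sp,\quad q=(1-b)\tilde q+be'.\tag{15}$$

When $|\zeta|=1$, the slacks are at least $-\delta|e|^2-2|e||s\tilde y|$ and $-\delta|e'|^2-2|e'||s\tilde q|$. For $e=0$ and $\zeta\ne0$, Eq. (15) gives $q=-(s+a)y/(1-a)$ and reduces to

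$$(s+a)(s+b)y+(1-a)(1-b)sp=-b(1-a)\zeta e'.\tag{16}$$

### C.2. Proof of Theorem 4.5

*Step 1: the learning rate.* With identical losses $hy^2/2$ and no compression, $y_t=(1-h)^ty_0$. The choices $h=\theta$ and $h=\nu$ give $\theta<2$ and $r\le\nu$. The latter says that $8\vartheta\le\theta$. Lemma C.1 now applies, so no nonconstant periodic orbit for the losses allowed there can be admissible.

*Step 2: the product $ab$.* Use one opposite coordinate with curvature $h=\theta/2$ and zero errors. Eq. (16) becomes
$$s^2+\Sigma s+ab=0,\qquad \Sigma=\sigma+(1-a)(1-b)h\ge\max\{\sigma,h\}.$$
Its roots are real and negative. The one closer to zero satisfies $|s|\le\sqrt{ab}<1$ and $|s|\le2ab/\Sigma$. Hence $r\le4ab/\theta$, which gives
$$ab\ge2\nu\vartheta\ge16\vartheta^2/\kappa.$$

*Step 3: the sum $a+b$.* Use one opposite coordinate with curvature $\nu\le\frac12$ and $\zeta=-1$. For $e'=0$, Eq. (15) gives
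$$\frac{s\tilde y}e=\frac{2a(1-\beta)}{1+(1-a)(1-\beta)}\ge\frac{2a}3,\qquad \beta=\frac{2(1-b)\nu}{2-b}\le\frac12.$$
Since $(1-\delta)(1+\delta)^2\ge1$, this orbit is admissible if $a\ge2\delta$. For $e=0$, the same formula holds for $s\tilde q/e'$ with $a$ and $b$ exchanged. Therefore $a,b<2\delta$.

*Step 4: a resonance.* Assume $\vartheta\ge C_0\delta$, so that $\varepsilon=\sqrt{\sigma/\vartheta}$ is small. Put $h=ab/\vartheta=m\varepsilon^2$. Steps 1 and 2 give $[h/2,3\vartheta]\subset[\nu,\theta/2]$, so all curvatures used below are allowed.

On two complex coordinates, take the quadratic losses with Hessians
$$\mathsf H_\pm=\begin{pmatrix}h_1&\pm\chi\\ \pm\chi&m\end{pmatrix},\qquad h_1=\vartheta+h-m,\qquad \chi^2=(\vartheta-m)(m-h).$$
Their eigenvalues are $h$ and $\vartheta$. Choose an even integer $n$ within distance one of $2\pi/(m\varepsilon)$, and let $\zeta=\exp(2\pi i/n)$. Then $s=im\varepsilon(1+O(\varepsilon))$.

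Let the first coordinate be opposite, with $y_1=1$ and $e=0$. Let the second be common, with $y_2=-\chi/(s+m)$. Then $p_2=-sy_2$, as required, and
$$|sy_2|^2\asymp ab,\qquad sp_1=\frac{s(h_1s+ab)}{s+m}=-ab(1+O(\varepsilon)).$$
We also have $(s+a)(s+b)=ab(1+O(\varepsilon))$ and $a,b\le\varepsilon^2$. The leading terms in Eq. (16) therefore cancel, and it is solved by some $|e'|\lesssim a\varepsilon$. Eq. (15) gives $|s\tilde q|\lesssim m\varepsilon a$. Since $m\le\delta$, Eq. (14) shows that this orbit has

$$\text{variable slack}\ \ge\ c\,ab/\delta,\qquad \text{tracker slack}\ \ge\ -C\delta a^2\varepsilon^2.\tag{17}$$

The next two steps cover the tracker's deficit in different ways.

*Step 5: feedback through the variable's error.* Add two real coordinates with $\zeta=-1$ and Hessians
$$\vartheta\begin{pmatrix}2&\pm1\\ \pm1&2\end{pmatrix}.$$
Let the first be opposite, with amplitude $1$ and $e'=0$. Let the second be common, with amplitude $\vartheta/(2-2\vartheta)$, so that it satisfies $p=2y$.

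Eq. (15) gives $|\tilde y|\lesssim1$ and $|e|\lesssim1/a$ in the first coordinate. Since $a<2\delta$, the new block has variable slack at least $-C\delta/a^2$. By Eq. (14), its tracker slack is at least $c\vartheta^2/\delta$.

Multiply this block by a sufficiently large absolute multiple of $\delta a\varepsilon/\vartheta$. Together with Eq. (17), the total tracker slack is then nonnegative, and the total variable slack is at least
$$c\,ab/\delta-C\delta^3\sigma/\vartheta^3.$$
The combined orbit is periodic and cannot be admissible. Hence $\vartheta^3m\lesssim\delta^4$.

*Step 6: feedback through a nonquadratic loss.* Return to the orbit of Step 4, with its values of $\zeta$ and $s$, and put $y_3=\sqrt{ab}\,|sy_2|/8\asymp ab$. For $0\le j<n$, define
$$u_j=\big(\zeta^jy_2,\ (-1)^jy_3\big),\qquad g_j=\big(\tfrac h2\zeta^jy_2,\ (2-\tfrac h2)(-1)^jy_3\big).$$
We use the interpolation theorem of Taylor et al. (2017, Theorem 4). It states that a convex $\vartheta$-smooth function $\psi$ with $\psi(u_j)=0$ and $\nabla\psi(u_j)=g_j$ exists if
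$$\langle g_j,u_j-u_l\rangle\ge\frac{|g_j-g_l|^2}{2\vartheta}\qquad\text{for all }j,l.$$
For $j\ne l$, put $\ell=|\zeta^j-\zeta^l||y_2|\ge|sy_2|$. The left side is at least $h\ell^2/4$, while
$$|g_j-g_l|^2\le h^2\ell^2/4+16y_3^2\le h\vartheta\ell^2/2.$$
So $\psi$ exists.

On coordinates $(v_1,v_2,v_3)\in\mathbb C^2\times\mathbb R$, add
$$-\tfrac h4|v_2|^2+\tfrac h4v_3^2+\psi(v_2,v_3)$$
to both losses of Step 4. The new losses are $h/2$-strongly convex and $2\vartheta$-smooth.

Let the third coordinate be common and equal to $(-1)^ty_3$. Along this motion, the gradients in the first two coordinates are unchanged, and the gradient in the third is $2(-1)^ty_3$. We therefore have a periodic orbit. By Eq. (14), the third coordinate adds tracker slack at least $c\,a^2b^2/\delta$.

This orbit cannot be admissible, so Eq. (17) forces $a^2b^2/\delta\lesssim\delta a^2\varepsilon^2$. Equivalently, $\vartheta b^2/\sigma\lesssim\delta^2$. ∎

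## D. Proof of Theorem 4.6

*Upper bounds.* Every row of the table satisfies
$$\kappa ab=g^2\tau^2,\qquad \sigma\le2g,\qquad b\le g/\tau,\qquad m\le g/\tau^3.$$
Hence $\rho\sigma\le\theta\le c_0/2$, $\theta b^2/\sigma\le g^2$ and $\theta^3m\le\rho^3g^4$. These imply Eqs. (5)–(6). Theorem 4.4 applies, and $1/\nu=\kappa/(\rho g\tau)\asymp\mathcal T_p$.

*Lower bounds.* Theorem 4.5 gives $r<2/\kappa$. It remains to show that $\xi=\vartheta/\delta$ satisfies $\xi\lesssim\kappa^{1/p}$. This is immediate if $\xi<C_0$. Otherwise, Theorem 4.5 gives $\min\{a,b\}\le2m\lesssim\delta\xi^{-3}$ and
$$\max\{a,b\}\lesssim\begin{cases}\delta&\text{always},\\ \delta\xi^{-1}&\text{if }a\le b,\\ \delta\xi^{-3}&\text{if }a=b.\end{cases}$$
Substituting into $\delta^2\xi^2\lesssim\kappa ab$ yields $\xi^5\lesssim\kappa$, $\xi^6\lesssim\kappa$ and $\xi^8\lesssim\kappa$, respectively. ∎
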